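# Tight Complexity Bounds for Resource Optimization in Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split federated learning (SFL) must choose a cut layer, GPU frequencies and transmit powers for each of $N$ clients. For an $L$-layer model, Wei and Chen minimize the energy–latency cost exactly in $O(N^2L^2)$ time when only the cuts are optimized. When resources are optimized too, they obtain a $(1+\epsilon)$-approximation in $\tilde O(NL/\epsilon^2)$ time. We determine how far both bounds can be improved. For a fixed model, splitting alone takes $\Theta(N\log N)$ operations. For the joint problem with bounded hardware parameters, we give an algorithm with running time $\tilde O(N\min\{N,\epsilon^{-1/2}\}\epsilon^{-\delta})$ for every $\delta>0$. These exponents are optimal: time $O(N^a\epsilon^{-b})$ with $a+2b<2$ would beat exhaustive search exponentially for Max-SAT with unbounded clause width. The lower bound holds for one three-layer network with two admissible cuts and the usual Shannon energy model.

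## I. Introduction

Edge devices often hold useful data but cannot train a whole model. SFL [2] lets each client train the first layers and leaves the rest to a server. Since the server waits for the slowest client twice per round, energy and latency depend jointly on the cut layers and resource settings of all clients.

Wei and Chen [1] showed that the clients interact only through two synchronization deadlines. Enumerating pairs of deadlines solves model splitting in quadratic time. A grid of $O(\epsilon^{-2})$ pairs approximates the joint problem. These optimizers are intended for large populations, which raises two questions.

- **Q1:** Is quadratic time necessary for model splitting?
- **Q2:** What is the best possible dependence on $N$ and $\epsilon$ once resources are also optimized?

Our contributions are as follows.

- We solve model splitting in $O(NL\log(NL))$ operations and prove an $\Omega(N\log N)$ lower bound.
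- We prove unconditionally that any method which only evaluates the objective at chosen deadlines needs $\Omega(\epsilon^{-2})$ evaluations. The grid of [1] is optimal in that class.
- By using the individual client costs, we reduce $N/\epsilon^2$ to essentially $N/\sqrt\epsilon$ on bounded instances.
- As our main result, we show that a $(1+N^{-2})$-approximation needs essentially quadratic time under a Max-SAT hypothesis. This matches the algorithm. Thus power control, although convex, turns a near-linear problem into a quadratic one.

Section II discusses earlier work, and Sections III and IV give the model and the problem. Section V treats model splitting. Sections VI and VII prove the upper and lower bounds for the joint problem, and Section VIII concludes.

## II. Related Work

**Resource management in SFL.** ESFL [3] and ASFL [4] combine cut selection with resource allocation. Ganian et al. [5] study the complexity of client assignment and scheduling in split learning. The closest work is [1], from which we take the model and the two-deadline reformulation. We know of no faster algorithms or earlier lower bounds for its problems.

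**Planar optimization.** Our model-splitting algorithm adapts the classical sweep for the deepest point among rectangles [6]. Liu and Jiang [7] minimize sums of truncated convex quadratics in the plane in near-quadratic time by traversing an arrangement. We stop at a coarser subdivision, known as a cutting [8], [9], and solve a small model-splitting problem in each cell.

**Fine-grained lower bounds.** Quadratic barriers in planar geometry have been based on 3SUM [10] and on detecting arithmetic progressions [11]. Those hypotheses, and the fixed-width Strong Exponential Time Hypothesis, were reported refuted in 2026; see [12, Sec. 1.3]. The new algorithms do not settle satisfiability with unbounded clause width [13], [14], which is our starting point. Max-SAT was used as a source of quadratic hardness in [15].

Our reduction borrows Schuler's width reduction [16], the encoding of assignments by residues [17], and the expansion of polynomials in powers of linear forms [18]. Its main new step realizes the resulting objective with physical clients that all train the same network.

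## III. System Model

| Notation | Meaning |
|---|---|
| $N$, $L$, $L_{\max}$ | Numbers of clients, layers and admissible cuts |
| $\rho_l$, $\varpi_l$ | Forward and backward workloads of layer $l$ |
| $n_i$, $G_i$ | FLOPs per cycle and chip coefficient of client $i$ |
| $n_{\rm S}$, $G_{\rm S}$ | The same quantities for the server |
| $h_i$, $h_{\rm S}$, $N_0$ | Uplink coefficient, downlink coefficient, noise density |
| $\lambda$ | Weight of latency in the cost |

### A. Stages, Latency and Energy

We follow [1]. Client $i$ chooses a cut $\ell\le L_{\max}$. Its round has five stages, of durations $s_{i,1},\dots,s_{i,5}$: the forward pass through layers $1,\dots,\ell$, the upload of activations, the server's work on the other layers, the download of gradients, and the local backward pass.

Computing $F$ FLOPs at frequency $f$ on a processor with parameters $(n,G)$ takes time $s=F/(nf)$. Sending $d$ bits over bandwidth $B$ at power $P$ takes time $s=d/(B\log_2(1+P|h|^2/(BN_0)))$. The respective energies are

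$$
\frac{GF^3}{n^3s^2}\qquad\text{and}\qquad \frac{BN_0}{|h|^2}\,s\big(2^{d/(Bs)}-1\big).\tag{1}
$$

Each client has given uplink and downlink bandwidths. The frequency or power of each stage is chosen from a given interval, which may be a single point. The latency of a round is

$$
\max_i(s_{i,1}+s_{i,2})+\sum_i s_{i,3}+\max_i(s_{i,4}+s_{i,5}).
$$

### B. Bounded Instances

A family of instances is *bounded* if $L$ and all workloads, data sizes, client hardware parameters and radio parameters lie in a fixed interval $[1/\Gamma,\Gamma]$. The weight $\lambda$ and the server's GPU parameters are unrestricted. This describes a growing population drawn from fixed device ranges, as in the experiments of [1]. Hidden constants may depend on $\Gamma$.

### C. Normalized Instances

All our lower bounds use *normalized* instances. Here $\rho_l=1$, $\varpi_l=2$, $N_0=1$, and every GPU frequency is fixed at $1$. Activations and gradients at cut $\ell$ have the same size $d_\ell$ for all clients.

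A client with $n_i=\nu$ and $G_i=\gamma\nu/3$ has forward time $\ell/\nu$, backward time $2\ell/\nu$ and computing energy $\gamma\ell$. For a constant $\sigma>0$ we take $G_{\rm S}=1$ and $n_{\rm S}=3(1+\lambda)/\sigma$. The energy of stage 3 plus $\lambda$ times its duration is then $\sigma(L-\ell)$.

## IV. Problem Formulation

The *joint problem* is to minimize total energy plus $\lambda$ times latency. Let $T=(T_1,T_2)$. Define $C_{i,\ell}(T)$ as the minimum of the energy of the five stages plus $\lambda s_{i,3}$, for client $i$ with cut $\ell$, subject to $s_{i,1}+s_{i,2}\le T_1$ and $s_{i,4}+s_{i,5}\le T_2$. It is $+\infty$ if the cut is infeasible. This function is convex and non-increasing, and it separates by stages:

$$
C_{i,\ell}(T)=U^{(\ell)}_{i,12}(T_1)+U^{(\ell)}_{i,3}+U^{(\ell)}_{i,45}(T_2).
$$

By [1, Theorem 2], the optimal cost is $J^*=\min_TJ(T)$, where

$$
J(T)=\lambda(T_1+T_2)+\sum_{i=1}^N\min_\ell C_{i,\ell}(T).\tag{2}
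$$

Section V counts arithmetic operations, as [1] does. Afterwards we use a randomized word RAM, with rational inputs of $O(\log(N/\epsilon))$ bits. The notation $\tilde O$ hides powers of $\log(N/\epsilon)$. Only Section VII uses the following assumption.

**Max-SAT Hypothesis.** There is no $\delta>0$ for which a bounded-error algorithm computes, in time $O(2^{(1-\delta)n})$, the maximum number of simultaneously satisfiable clauses in a formula with $n$ variables and at most $2^{\sqrt n}$ clauses of arbitrary width.

The hypothesis follows from the corresponding assumption for CNF-SAT with polynomially many clauses. The unbounded-width hypotheses in [13], [14] allow any number of clauses, whereas our reduction uses the stated bound.

## V. Special Case: Model Splitting with Fixed Resources

With fixed frequencies and powers, a cut is an *option* $(a,b,c)$. It costs $c$ and is feasible when $T_1\ge a$ and $T_2\ge b$.

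### A. Solution Approach

We allow polynomial deadline penalties, which Section VI will need.

**Lemma 1 (Deadline Sweep).** *Suppose the clients have $k$ options in total, and let*

$$
W(x,y)=\sum_i\min\{c:\ (a,b,c)\text{ is an option of }i,\ a\le x,\ b\le y\}.
$$

*For polynomials $P,Q$ of bounded degree, $P(x)+Q(y)+W(x,y)$ can be minimized over a closed box $I\times I'$ in $O(1+k\log k)$ operations.*

*Proof.* Let $\bar P(a)=\min\{P(x):x\in I,\ x\ge a\}$, and define $\bar Q$ likewise. The function $W$ is non-increasing and changes only at option coordinates. It therefore suffices to minimize $\bar P(a)+\bar Q(b)+W(a,b)$ over option coordinates $a$ and $b$.

Sweep $a$ upward, inserting each option when its first coordinate is reached. A segment tree with one leaf for each $b$ stores $\bar Q(b)+W(a,b)$, treating $\infty$ as a formal large number. It supports range addition and reports the minimum in $O(\log k)$ time.

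Each client contributes a non-increasing step function of $b$, kept in a search tree. An insertion creates at most one step, shortens at most one, and deletes those it dominates. Each change needs $O(1)$ range additions. A step is deleted only once, so there are $O(k)$ additions in all. ∎

### B. Lower Bounds

Take a normalized instance with $\sigma=1$, server power $1/12$ and $|h_{\rm S}|^2=48$. The downlink rate is $B\log_2(1+4/B)$, so the choice of $B$ gives any time per bit $w'\in[1/4,6]$.

For $w>0$ and $p\ge1$, give the uplink bandwidth $1/w$, power $(p-w'/12)/w$ and gain $1/(p-w'/12)$. It then takes time $w$ per bit, and the two links together use energy $p$ per bit. With $\gamma=1+q$, cut $\ell$ is the option

$$
\big(\ell/\nu+wd_\ell,\quad 2\ell/\nu+w'd_\ell,\quad pd_\ell+q\ell+L\big).\tag{3}
$$

**Theorem 1 (Complexity of Model Splitting).** *Model splitting can be solved exactly in $O(NL\log(NL))$ operations. Every algebraic computation tree that computes its optimal cost has depth $\Omega(N\log N)$, even on bounded instances with two cuts.*

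*Proof.* The upper bound is Lemma 1 with $P(x)=Q(x)=\lambda x$.

For the lower bound, let $x\in[1,N]^N$. In (3), take $d=(2,1)$, $\nu=1$, $w'=2$ and $(p,q)=(1,2)$. Both cuts need $T_2\ge6$, and cut 1 is cheaper by $1$. Give client $i$ the value $w=3+x_i/N$, add one client with $w=5$, and set $\lambda=N/2$.

The deadline $T_1=7+2t/N$ is feasible exactly when $t\ge0$. Its cost at $T_2=6$ is a known constant plus

$$
t-\#\{i:x_i\le t\}-\mathbf 1[t\ge2N].
$$

The minimum of this expression is zero exactly when the $k$th smallest $x_i$ is at least $k$ for every $k$. Together with $\sum_ix_i=N(N+1)/2$, this says that $x$ is a permutation of $(1,\dots,N)$.

Ben-Or [19] proved that deciding a subset of $\mathbb R^N$ with $c$ connected components needs depth $\Omega(\log c)-O(N)$. Here $c=N!$. ∎

**Theorem 2 (Optimality of the Grid among Evaluation Methods).** *Suppose a randomized algorithm sees the instance only through exact values of $J$, and outputs $T$ with $J(T)\le(1+\epsilon)J^*$ with probability at least $2/3$. Then it needs $\Omega(\epsilon^{-2})$ evaluations, even on bounded instances with three cuts and $N=O(1/\epsilon)$.*

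*Proof.* Take $d=(4,3,1)$ and $\lambda=4m$. For $1\le j\le m$, put $a_j=13+j/(4m)$ and $b_j=25/4+j/(4m)$.

One anchor client has $(\nu,w,w',p,q)=(12,51/4,23/4,1,0)$. Its third cut is both fastest and cheapest. It forces $T_1\ge13$ and $T_2\ge25/4$ and has constant cost there. On this quadrant, for $a\in\{a_j\}$ and $b\in\{b_j\}$, formula (3) gives the following clients.

- Take $\nu=1$, $w=(a-1)/4$ and $w'=b-6$. Cut 2 is always feasible, cut 1 needs only $T_1\ge a$, and cut 3 needs only $T_2\ge b$. Relative to cut 2, these cost $p-q$ and $q-2p$. With $(p,q)=(1,2)$ the client saves $1$ exactly when $T_1\ge a$. With $(1,1)$ it does so when $T_2\ge b$. With $(2,3)$ it does so when either holds, and we call it an OR client.
- Take $\nu=12$, $w=(a-1/12)/4$, $w'=(b-1/6)/4$ and $(p,q)=(1,2)$. Cut 2 is again always feasible. This AND client saves $1$ exactly when both inequalities hold.

Start with the anchor and one single-threshold client for each $a_j$ and each $b_j$. The savings offset the latency penalty, so every point $(a_j,b_k)$ minimizes $J$.

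Now choose $j,k<m$ and remove the clients at $a_j,a_{j+1},b_k,b_{k+1}$. Insert AND clients at $(a_j,b_k)$ and $(a_{j+1},b_{k+1})$, and OR clients at $(a_j,b_{k+1})$ and $(a_{j+1},b_k)$. If $x,x',y,y'\in\{0,1\}$ were the four removed savings, the new savings total

$$
x+x'+y+y'+(x-x')(y-y').
$$

Apart from a shift independent of $(j,k)$, the objective drops by $1$ on $[a_j,a_{j+1})\times[b_k,b_{k+1})$ and is unchanged elsewhere.

Since $J^*=O(m)$, we can choose $m=\Theta(1/\epsilon)$ with $\epsilon J^*<1$. The output must then lie in this cell. For a uniformly random cell, $t$ evaluations succeed with probability at most $(t+1)/(m-1)^2$. ∎

## VI. Joint Optimization: A Faster Approximation

We divide the deadline plane into about $m^2$ cells of diameter $O(1/m)$, so that at most $N/m$ clients change their behavior in any cell. Freezing the costs of those clients causes an error of only $O(N/m^2)$. Hence $m\approx\epsilon^{-1/2}$ suffices.

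### A. Polynomial Models of the Clients

Let $\bar T$ be a constant exceeding every possible value of $s_{i,1}+s_{i,2}$ and $s_{i,4}+s_{i,5}$ by at least $1$. Fix an integer $D\ge2$ and assume $\epsilon<1$.

**Lemma 2 (Piecewise Polynomial Model).** *In a bounded instance, let $U$ be $U^{(\ell)}_{i,12}$ or $U^{(\ell)}_{i,45}$, with domain $[a,\infty)$. Then $U$ is $O(1)$-Lipschitz on its domain. In time $\tilde O(\epsilon^{-1/D})$ one can find $\tilde a\in[a,a+\epsilon]$, a partition of $[\tilde a,\bar T]$ into $O(\epsilon^{-1/D})$ intervals, and a polynomial of degree below $D$ for each interval that is within $O(\epsilon)$ of $U$ on its closure. All these data are rational.*

*Proof.* Let $\Psi_1,\Psi_2$ be the two stage energies from (1), with admissible durations $[S_j^-,S_j^+]$. On $(0,\infty)$, each has a positive second derivative and a first derivative increasing from $-\infty$ to $0$. Thus $\Psi_1'(s)=\Psi_2'(t-s)$ has a unique root $\hat s(t)$. It is smooth in $t$ and the parameters, and $0<\hat s'<1$.

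For $t\ge S_1^++S_2^+$, the value $U(t)$ is constant. For smaller feasible $t$ the deadline is tight, and the best first duration is the projection of $\hat s(t)$ onto

$$
\big[\max\{S_1^-,\,t-S_2^+\},\ \min\{S_1^+,\,t-S_2^-\}\big].
$$

Among $\hat s$ and these four affine functions, each pairwise difference is constant or has slope bounded away from zero, by compactness of the parameter ranges. There are therefore $O(1)$ breakpoints, which bisection locates.

Between breakpoints, $U(t)=\Psi_1(s(t))+\Psi_2(t-s(t))$, where $s$ is one of the five functions. By compactness, its first $D$ derivatives are $O(1)$. Use Taylor polynomials on intervals of length at most $\epsilon^{1/D}$. Rounding endpoints and coefficients adds an error of $O(\epsilon)$. ∎

After also rounding $U^{(\ell)}_{i,3}$, we obtain a model $\tilde C_{i,\ell}$ of each cut. It is infinite unless $T_1\ge\tilde a_{i,\ell}$ and $T_2\ge\tilde b_{i,\ell}$. Elsewhere it is piecewise a polynomial in $T_1$ plus a polynomial in $T_2$.

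The *curves of client $i$* are the vertical and horizontal lines through its breakpoints, including the feasibility thresholds, and the zero sets of all nonzero differences of its polynomials. A client has at most $k=O(\epsilon^{-4/D})$ curves.

### B. Cutting the Deadline Plane

A curve *crosses* a set if it meets the set without containing it. We use the planar cutting lemma [8], [9] in the following form. A *cell* is a point, an open arc or an open pseudo-trapezoid, defined by $O(1)$ curves of bounded degree. Given a cell, a multiset of $t$ such curves and a constant $r$, one can partition the cell in $O(t)$ expected operations into $O(r^2\log^2r)$ cells, each crossed by at most $t/r$ of the curves.

Put $m=\min\{2N,\lceil\epsilon^{-1/2}\rceil\}$. To the client curves add the lines of a grid of spacing $1/m$, each repeated $\lfloor N/m\rfloor+1$ times. There are $O(Nk)$ curves in total. Apply the cutting lemma recursively to $(0,\bar T)^2$ until every cell is crossed by at most $N/m$ curves. No grid line crosses a final cell $Z$, so its closed bounding box has sides at most $1/m$.

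Call a client *settled* in a cell if none of its curves crosses the cell. As cells are connected, one cut and one polynomial attain $\min_\ell\tilde C_{i,\ell}$ throughout the cell. If this minimum is infinite, discard the cell.

Let $P_Z(T_1)+Q_Z(T_2)$ be the sum of these polynomials and $\lambda(T_1+T_2)$. Give each unsettled client the options $(\tilde a_{i,\ell},\tilde b_{i,\ell},c_{i,\ell})$, where $c_{i,\ell}$ is the value of $\tilde C_{i,\ell}$ at the upper right corner of the box. With $W_Z$ defined from these options as in Lemma 1, set

$$
J_Z(T)=P_Z(T_1)+Q_Z(T_2)+W_Z(T).
$$

> **Algorithm 1: Joint Optimization by Cutting and Sweeping**
>
> 1. Build the models of Lemma 2.
> 2. Cut the deadline square recursively. When a client becomes settled, add its polynomial to the sum inherited from the parent cell.
> 3. For every final cell $Z$, minimize $J_Z$ over its bounding box by Lemma 1.
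> 4. For the best cell, return the selected cuts and their best resource settings at the minimizing deadlines.

**Theorem 3 (Approximation and Complexity).** *For every fixed $\delta>0$, bounded instances of the joint problem can be $(1+\epsilon)$-approximated in expected time*

$$
\tilde O\big(N\min\{N,\epsilon^{-1/2}\}\,\epsilon^{-\delta}\big).
$$

*Proof. 1) Accuracy.* Let $T$ lie in the box of $Z$, with $J_Z(T)$ finite. The cut of a settled client remains feasible on the whole box, and its polynomial remains accurate to $O(\epsilon)$, because none of its breakpoint lines crosses $Z$.

An unsettled client causes an error of $O(1/m+\epsilon)$ by the Lipschitz bound. There are at most $N/m$ such clients. If $m=2N$ there are none, and otherwise $m^{-2}\le\epsilon$. Hence the selected cuts give a feasible solution of cost at most $J_Z(T)+O(N\epsilon)$.

Now let $T^*$ be optimal, and let $Z$ contain $T'=T^*+(\epsilon,\epsilon)$. Every optimal cut is feasible in the model at $T'$, and its true cost there is no larger than at $T^*$. So $Z$ is not discarded, and the same estimates give

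$$
J_Z(T')\le J^*+O((N+\lambda)\epsilon).
$$

In a bounded instance every client uses $\Omega(1)$ energy and time, so $J^*=\Omega(N+\lambda)$. Computing the final resource settings to relative accuracy $\epsilon$ loses another factor $1+O(\epsilon)$. Rescaling $\epsilon$ proves the guarantee.

*2) Complexity.* Choose $r$ so large that a cell has at most $r^{2+1/D}$ children. Level $j$ has at most $r^{(2+1/D)j}$ cells, each crossed by $O(Nk/r^j)$ curves. The recursion ends with $r^j=O(km)$. Since $m\le2N$, the total number of cells and crossings is $O(Nk(km)^{1+1/D})$.

Steps 2 and 3 spend $\tilde O(k)$ operations per cell or crossing. Each cell is defined by $O(1)$ of the original curves, so all comparisons involve algebraic numbers of bounded degree and logarithmic bit length. The total time is $\tilde O(Nm\,\epsilon^{-O(1/D)})$. Take $D$ large. ∎

## VII. Joint Optimization: A Matching Lower Bound

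We first express Max-SAT as the maximization of a sum of functions of linear forms in two real variables. We then construct clients whose objective (2) reproduces the negative of that sum.

### A. Encoding Max-SAT in the Plane

**Lemma 3 (Planar Encoding).** *Let a formula have $n$ variables, $M\le2^{\sqrt n}$ clauses of width at most $\lceil n^{2/3}\rceil$, and Max-SAT value $\mathrm{opt}$. In time $2^{o(n)}$ one can construct*

$$
R(u,v)=\sum_{j=1}^{M+2}\pi_j(Q_ju+P_jv)
$$

*whose maximum over $\mathbb R^2$ is $2M+\mathrm{opt}$ and is attained in $[0,2^{n/2+o(n)}]^2$. The integers $P_j,Q_j\ge0$ satisfy $1\le P_j+Q_j\le2^{o(n)}$. Each $\pi_j$ is $C^2$, satisfies $|\pi_j'|,|\pi_j''|\le2^{o(n)}$, and can be evaluated with its derivative in polynomial time.*

*Proof.* Let $b=\lceil n^{1/6}\rceil$ and $t=\lceil n/(2b)\rceil$. Divide the variables into $2t$ blocks of size at most $b$. For large $n$, choose distinct primes $p_1,\dots,p_t,q_1,\dots,q_t$ in $[2^b,2^{b+1}]$, one per block.

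An integer point $(u,v)$ encodes the assignment whose blocks are the low-order bits of the residues $u\bmod p_i$ and $v\bmod q_i$. By the Chinese remainder theorem, every assignment occurs with $0\le u,v<2^{(b+1)t}=2^{n/2+o(n)}$.

For clause $j$, let $P_j$ and $Q_j$ be the products of the primes $p_i$ and $q_i$, respectively, whose blocks it touches. They are coprime and at most $2^{O(n^{5/6})}$. The integer $z=Q_ju+P_jv$ determines $u\bmod P_j$ and $v\bmod Q_j$. It therefore determines the truth value $\chi_j(z)\in\{0,1\}$ of the clause. For the two remaining indices, use the forms $u$ and $v$, with $\chi_j\equiv M$.

Let $\psi(z)=\max\{0,1-z^2\}^3$ and $\theta=1/(4\max_j(P_j+Q_j))$. Define

$$
\pi_j(z)=\sum_{w\in\mathbb Z}\chi_j(w)\,\psi\big((z-w)/\theta\big).
$$

The summands have disjoint supports, which gives the derivative and evaluation bounds.

At an integer point, $R$ equals $2M$ plus the number of satisfied clauses. If $u$ or $v$ is farther than $\theta$ from $\mathbb Z$, then $R\le2M$. Otherwise, rounding $(u,v)$ moves each form by at most $1/4$ to an integer, and so does not decrease any term. ∎

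### B. Switching Clients

Use a normalized instance with $L=3$, $L_{\max}=2$, $d=(2,1)$, unit bandwidths and $|h_{\rm S}|^2=1$. A client is *slow* if $\nu=1$ and *fast* if $\nu=2$. Its uplink gain is $1/\alpha$, with $\alpha\in[\eta,1/\eta]$. The absolute rational constant $\eta\le1/2$ is fixed below. All transmit powers range over $[\eta/10,3/\eta]$, so every link supports all rates in $[1/4,2]$.

Let $T^0=(4,5)$ and $\mathcal B=\{T:\|T-T^0\|_\infty\le1/2\}$. On $\mathcal B$, the rates that exactly meet the deadlines lie in $[1/4,2]$. Since slower transmission saves energy, these rates are optimal. With $E(d,s)=s(2^{d/s}-1)$, the cost of cut $\ell$ on $\mathcal B$ is

$$
C_\ell=\alpha\Phi_{\nu,\ell}(T_1)+\Theta_{\nu,\ell}(T_2)+\gamma\ell+\sigma(3-\ell),
$$

where $\Phi_{\nu,\ell}(T_1)=E(d_\ell,T_1-\ell/\nu)$ and $\Theta_{\nu,\ell}(T_2)=E(d_\ell,T_2-2\ell/\nu)$.

Let $X_\nu$ and $Y_\nu$ be $\Phi_{\nu,1}-\Phi_{\nu,2}$ and $\Theta_{\nu,1}-\Theta_{\nu,2}$, each shifted to vanish at $T^0$. We have $\partial_sE=-\mu(d/s)$, where $\mu(r)=1+(r\ln2-1)2^r$ is positive with $\mu'(r)>0$ for $r>0$. The rates at $T^0$ are as follows.

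| Client | Uplink, cut 1 | Uplink, cut 2 | Downlink, cut 1 | Downlink, cut 2 |
|---|---|---|---|---|
| Slow | $2/3$ | $1/2$ | $2/3$ | $1$ |
| Fast | $4/7$ | $1/3$ | $1/2$ | $1/3$ |

Consequently, at $T^0$,

$$
X_1'<0,\qquad X_2'<0,\qquad Y_1'>0,\qquad Y_2'<0.\tag{4}
$$

The opposite signs of $Y_1'$ and $Y_2'$ will let slow clients cancel the mixed derivative created by fast ones.

Fix $\sigma$ as a sufficiently large constant. For every *threshold* $\tau\in[-1,1]$, some $\gamma\in[1,2\sigma]$ then makes $C_1-C_2=\alpha X_\nu+Y_\nu-\tau$. On $\mathcal B$, this *switching client* contributes

$$
\min\{C_1,C_2\}=H_{\nu,\alpha}(T)-\tfrac12|\alpha X_\nu+Y_\nu-\tau|+\text{const},\tag{5}
$$

where $H_{\nu,\alpha}=\frac12\sum_\ell(\alpha\Phi_{\nu,\ell}+\Theta_{\nu,\ell})$ does not depend on $\tau$. A group of such clients can approximate a concave function.

**Lemma 4 (Choice of Thresholds).** *Let $g\in C^2[-\zeta,\zeta]$ satisfy $g''\le-\kappa<0$, and let $k\ge1$ be an integer. There are $2k$ thresholds $\tau_j\in[-\zeta,\zeta]$ and a constant $c$ such that $\hat g(z)=c-\frac12\sum_j|z-\tau_j|$ satisfies $\hat g\ge g$ on $[-\zeta,\zeta]$. Moreover, $\hat g(z)\le g(z)+1/(8\kappa)$ whenever $|g'(z)|\le k$.*

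*Proof.* For integers $|j|\le k$, put $c_j=\max_{|w|\le\zeta}(g(w)-jw)$. Let $\hat g(z)=\min_j(jz+c_j)$, so that $\hat g\ge g$.

The sequence $c_j$ is convex and $\zeta$-Lipschitz. Hence the numbers $\tau_j=c_{j-1}-c_j$, for $-k<j\le k$, are non-increasing and lie in $[-\zeta,\zeta]$. It follows that

$$
\hat g(z)=-kz+c_{-k}+\sum_j\min\{0,z-\tau_j\}=\frac{c_{-k}+c_k}{2}-\frac12\sum_j|z-\tau_j|.
$$

If $|g'(z)|\le k$, let $j$ be an integer nearest to $g'(z)$. For all $w\in[-\zeta,\zeta]$,

$$
g(w)-jw\le g(z)-jz+\tfrac12|w-z|-\tfrac\kappa2(w-z)^2\le g(z)-jz+\frac1{8\kappa}.
$$

Maximizing over $w$ proves the upper bound. ∎

### C. Realizing a Prescribed Objective

Fix an integer $D\ge8$. Let $\Lambda$ be a sufficiently large integer and put $K=\Lambda^D$. Hidden constants may now depend on $D$.

**Lemma 5 (Realization).** *For $1\le j\le\Lambda$, let $\alpha_j\in[1,2]$, and let $\phi_j\in C^2(\mathbb R)$ satisfy $|\phi_j'|\le K/\Lambda^3$ and $|\phi_j''|\le K/\Lambda^2$. Put*

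$$
z_j=\alpha_jX_2+Y_2,\qquad \Pi(T)=\sum_j\phi_j(z_j).
$$

*There are a bounded instance with $K\le N\le2K$ and $J^*=O(K)$, and a number $J_0$, such that*

$$
\min_{\mathcal B}\Pi-O(1/K)\ \le\ J^*-J_0\ \le\min_{\|T-T^0\|\le\Lambda^{-2}}\Pi+O(\Lambda^2/K).
$$

*The bound $\Gamma$ is an absolute constant.*

*Proof. 1) Constants.* By (4), $(x,y)=(X_1,Y_1)$ are smooth coordinates near $T^0$. In them, $z_j=\alpha_jpx-qy+O(x^2+y^2)$ for absolute constants $p,q>0$. The function

$$
S_0=\mu(2/3)(T_1+T_2)+\Phi_{1,1}+\Theta_{1,1}
$$

is stationary at $T^0$. Its quadratic part is $Ax^2+By^2$ with $A,B>0$. For $\vartheta>0$, write

$$
Ax^2+By^2-\frac\vartheta\Lambda\sum_j(\alpha_jpx-qy)^2=c_1x^2+c_2(x+y)^2+c_3y^2.\tag{6}
$$

Then $c_1=A-O(\vartheta)$, $c_3=B-O(\vartheta)$ and $\vartheta pq\le c_2\le2\vartheta pq$. Fix $\vartheta$ small, so that $(c_1,c_2,c_3)$ lies in a fixed compact subset of $(0,\infty)^3$.

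By continuity, the same holds for the coefficients in the basis $(x+\eta y)^2,(x+y)^2,(\eta x+y)^2$ once $\eta$ is a small absolute constant. Fix such an $\eta$. Let $\beta_0,\dots,\beta_{2D}$ consist of $1/\eta$, $1$, $\eta$ and $2D-2$ fixed distinct rationals in $(1,2)$.

*2) Population.* The instance has three kinds of clients.

- For each $j\le\Lambda$, there is a group of $2K/\Lambda^2$ fast switching clients with $\alpha=\alpha_j$.
- For each $0\le k\le2D$, there is a group of $2K/\Lambda$ slow switching clients with $\alpha=\beta_k$.
- There are $K$ slow *base clients* with $\alpha=\alpha_0$ and a large constant $\gamma$.

Thus $N=K+O(K/\Lambda)$. A base client always prefers cut 1, even outside $\mathcal B$. Indeed, if cut 2 is feasible then $T_1>2$ and $T_2>4$, so cut 1 is feasible at rate $2$. Radio energies are bounded, so a large $\gamma$ makes cut 1 cheaper.

Define

$$
S=\lambda(T_1+T_2)+K(\alpha_0\Phi_{1,1}+\Theta_{1,1})+\sum_{\text{switching clients}}H_{\nu,\alpha}.
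$$

This function does not depend on the thresholds. Choose $\lambda$ so that $\partial_2S(T^0)=0$, and then $\alpha_0$ so that $\partial_1S(T^0)=0$. The last sum has $O(K/\Lambda)$ terms. Hence $\lambda/K=\mu(2/3)+O(1/\Lambda)$ and $\alpha_0=1+O(1/\Lambda)$. All derivatives of $S/K-S_0$ up to order $2D+1$ are $O(1/\Lambda)$ on $\mathcal B$.

*3) Location of the optimum.* Take any thresholds, and fix an optimal assignment of cuts. Its cost is a convex function of $T$ on the whole plane. By (5), its gradient at $T^0$ is $O(K/\Lambda)$. Because of the base clients, its Hessian on $\mathcal B$ has eigenvalues $\Omega(K)$.

The cost therefore exceeds its value at $T^0$ on a circle of radius $O(1/\Lambda)$ about $T^0$. By convexity, the optimal deadlines lie inside that circle. Also, $J^*\le J(T^0)=O(K)$.

*4) Decomposition of the smooth part.* Let $F=S/K-(\vartheta/\Lambda)\sum_jz_j^2$. It is stationary at $T^0$, and its quadratic part differs from (6) by $O(1/\Lambda)$.

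Assign a small positive constant coefficient to each $(\beta_kx+y)^2$ with $k\ge3$, and expand the rest of the quadratic part using $k=0,1,2$. By step 1, all $2D+1$ coefficients are bounded above and below by positive constants.

For $3\le e\le2D$, the powers $(\beta_kx+y)^e$ with $0\le k\le e$ form a basis of the homogeneous polynomials of degree $e$, by the Vandermonde determinant. Expanding each Taylor term in this way gives

$$
F(T)=F(T^0)+\sum_{k=0}^{2D}\omega_k(\beta_kx+y)+O(\|T-T^0\|^{2D+1}).\tag{7}
$$

The polynomials $\omega_k$ have bounded coefficients and satisfy $\omega_k(0)=\omega_k'(0)=0$. Moreover, $\omega_k''$ is at least a positive constant on some fixed interval $[-\zeta,\zeta]$ with $0<\zeta\le1$.

*5) Thresholds.* Apply Lemma 4 to each group. Fast group $j$ has target $g(z)=\phi_j(z)-\vartheta Kz^2/\Lambda$, for which $\kappa=\vartheta K/\Lambda$ is valid. Slow group $k$ has target $g=-K\omega_k$, with $\kappa=\Omega(K)$.

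Evaluate each group's functions at its own argument $\alpha X_\nu+Y_\nu$. By (5), $J=S+\sum\hat g+\text{const}$ on $\mathcal B$. By the choice of targets, $S+\sum g=\Pi+K(F-\sum_k\omega_k)$. Since $K\Lambda^{-2D-1}\le1/K$, equation (7) gives a constant $J_0$ with

$$
J(T)=J_0+\Pi(T)+\sum_{\text{groups}}(\hat g-g)+O(1/K)\qquad\text{for }\|T-T^0\|=O(1/\Lambda).
$$

The sum is nonnegative, so step 3 yields the lower bound.

For the upper bound, let $\|T-T^0\|\le\Lambda^{-2}$. A fast group then has $|g'|=O(K/\Lambda^3)\le K/\Lambda^2$, and a slow group has $|g'|=O(K/\Lambda^2)\le K/\Lambda$. Lemma 4 bounds the sum by $\Lambda\cdot O(\Lambda/K)+O(1/K)$. ∎

### D. The Reduction

**Theorem 4 (Quadratic Lower Bound).** *Under the Max-SAT Hypothesis, there is no $\delta>0$ for which bounded instances of the joint problem can be $(1+N^{-2})$-approximated in randomized time $O(N^{2-\delta})$. This holds even with fixed GPU frequencies and the three-layer, two-cut network of Section VII-B.*

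*Proof.* Suppose such an algorithm exists, with $\delta<1$. Take a formula with $n$ variables and $M\le2^{\sqrt n}$ clauses. We may assume that no clause repeats a variable.

*1) Width reduction.* Following [16], put $k=\lceil n^{2/3}\rceil$ and branch on any clause with more than $k$ literals. The first branch shortens it to its first $k$ literals. The second sets those literals to false, simplifies, and records the number of clauses thereby satisfied.

Neither branch overestimates the value of an assignment, and every assignment keeps its value in at least one. The optimum is therefore the maximum over the leaves. A path has at most $M$ steps of the first kind and $n/k$ of the second. So there are at most $(M+n)^{n/k+1}=2^{o(n)}$ leaves, and Lemma 3 applies to each.

*2) Embedding a leaf.* Fix an integer $D>14/\delta$, and set

$$
\Lambda=2^{\lceil n/(2D-14)\rceil},\qquad K=\Lambda^D,\qquad \Delta=\Lambda^3/K.
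$$

For large $n$, every $2^{o(n)}$ quantity below is at most $\Lambda$. Let $M$ now count the clauses of the leaf. From the data of Lemma 3, define

$$
\alpha_j=\frac{2P_j+Q_j}{P_j+Q_j},\qquad \phi_j(z)=-\Delta\,\pi_j\!\left(\frac{(P_j+Q_j)z}{\Delta}\right),
$$

and pad with zero functions to $\Lambda$ terms. Then $|\phi_j'|\le\Lambda\le K/\Lambda^3$ and $|\phi_j''|\le\Lambda/\Delta=K/\Lambda^2$, as Lemma 5 requires. Furthermore,

$$
\Pi=-\Delta R(u,v),\qquad u=\frac{X_2+Y_2}{\Delta},\qquad v=\frac{2X_2+Y_2}{\Delta}.
$$

Since $2^{n/2}\le\Lambda^{D-7}$, some maximizer of $R$ has $0\le u,v\le\Lambda^{D-6}$. For it, $\Delta u$ and $\Delta v$ are at most $\Lambda^{-3}$. By (4), the map $T\mapsto(\Delta u,\Delta v)$ is a fixed local diffeomorphism at $T^0$. This maximizer therefore corresponds to a point within $O(\Lambda^{-3})$ of $T^0$. The two minima in Lemma 5 coincide, and

$$
J^*=J_0-\Delta(2M+\mathrm{opt})+O(\Delta/\Lambda).
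$$

The cost of a $(1+N^{-2})$-approximate solution is within $O(1/K)=o(\Delta)$ of $J^*$. Evaluating that cost and rounding recovers $\mathrm{opt}$.

*3) Precision and time.* The values $\lambda$, $\alpha_0$ and the coefficients of the $\omega_k$ come from Taylor coefficients of fixed elementary functions, summed over $O(\Lambda)$ groups. Each threshold needs two one-dimensional concave maximizations, done by bisection. Thus the parameters and $J_0$ can be computed to within $K^{-3}$ in time $K\,\mathrm{poly}(n)$.

Round the parameters at this precision, and define $n_{\rm S}$ from the rounded $\lambda$. They now have $O(\log N)$ bits. Costs on $\mathcal B$ change by $O(K^{-2})$, and step 3 of Lemma 5 still applies.

Repeating the algorithm $\mathrm{poly}(n)$ times per leaf and keeping the best solution makes all leaves correct with high probability. The total time is

$$
2^{o(n)}K^{2-\delta}=2^{\frac{(2-\delta)D}{2D-14}n+o(n)}.
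$$

The coefficient of $n$ is below $1$ because $\delta D>14$. This contradicts the hypothesis. ∎

**Theorem 5 (Optimal Exponents).** *Consider $(1+\epsilon)$-approximation of bounded instances in expected time $O(N^a\epsilon^{-b})$, where $a>1$ and $b>0$. This is possible if $a+2b>2$. Under the Max-SAT Hypothesis, it is impossible if $a+2b<2$.*

*Proof.* If $a+2b>2$, choose $t\in[0,1]$ with $1-2b<t<a-1$. Apply Theorem 3 with $\min\{N,\epsilon^{-1/2}\}\le N^t\epsilon^{-(1-t)/2}$ and a small $\delta$. If $a+2b<2$, setting $\epsilon=N^{-2}$ contradicts Theorem 4. ∎

## VIII. Conclusion

For a fixed network, SFL model splitting has complexity $\Theta(N\log N)$. For the joint problem, the $\epsilon^{-2}$ grid of Wei and Chen is optimal among methods that only evaluate the objective. Using the structure of the clients lowers the accuracy exponent from $2$ to essentially $1/2$. Under the Max-SAT Hypothesis, no algorithm that is near-linear in $N$ can lower it further, and the line $a+2b=2$ describes the whole tradeoff between the two exponents.

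Our algorithm assumes bounded hardware parameters, which is stronger than the bounded search range assumed in [1]. It also remains open whether an additive bound such as $\tilde O(N+1/\epsilon)$ is attainable when $N\gg\epsilon^{-1/2}$.
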